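# Minimax Regret of Linearly Constrained Online LQG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online linear quadratic Gaussian (LQG) control is well understood for unrestricted feedback gains. When the gain must satisfy linear constraints such as sparsity, the problem is nonconvex, and its existing regret analysis is local. In this work, we determine the global minimax regret. For a plant with $n$ states and $d$ free gain parameters, we give an algorithm whose regret against every sequence of strongly stable feasible gains with normalized path-length $P$ is
$$O\Big(n\min\big\{d^{1/4}\sqrt{T(1+P)},\;T^{2/3}(1+P)^{1/3}\big\}\Big).$$
It needs no assumption on initialization, curvature or speed of variation. For $d\le n$ we prove a lower bound that matches the first term up to a power of $\log d$ and the second up to a constant. The lower bound holds on stable networks of bounded degree with well-conditioned costs. For decentralized gains and a fixed comparator, the optimal regret therefore has order $\min\{n^{5/4}\sqrt T,\,nT^{2/3}\}$, up to logarithms of $n$.

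## 1 Introduction

In the classical linear quadratic regulator (LQR), the cost matrices are given and a Riccati equation supplies the optimal gain. In *online* LQR, the costs change over time and are disclosed only after the controller has acted. Performance is measured by *regret*, the excess cumulative cost over a benchmark chosen in hindsight. For unconstrained controllers, convex reformulations give regret $O(\sqrt T)$ (Cohen et al., 2018; Agarwal et al., 2019a), and polylogarithmic regret for strongly convex costs (Agarwal et al., 2019b).

Large systems rarely allow an unconstrained gain. Each actuator reads a few sensors, so the gain lies in a prescribed affine subspace. The convex reformulations then fail, and the feasible stabilizing gains can form exponentially many components (Feng and Lavaei, 2019).

Chang and Shahrampour (2024) formulated this linearly constrained online LQG problem and proposed the online Newton on manifold (ONM) algorithm. They bound its regret against a sequence of local minimizers by the path-length of that sequence. The minimizers must be nondegenerate and move slowly, and ONM must start near the first one. Their result thus concerns the branch of minimizers on which the algorithm starts. It leaves open whether one can compete with the *best* structured controllers, and how the price of doing so grows with the size of the system.

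We answer both questions. Write
$$\mathcal R(d,T,P):=\min\big\{d^{1/4}\sqrt{T(1+P)},\;T^{2/3}(1+P)^{1/3}\big\}.$$
Our contributions are the following.

- We give an algorithm, lazy covariance learning (LCL), that plays only feasible gains and has regret $O(n\mathcal R(d,T,P))$ against all strongly stable comparator sequences simultaneously (Theorem 1).
- We prove that this rate is optimal for $d\le n$, up to logarithms of $d$ (Theorem 2). In particular, the best regret per state that holds for all network sizes is $\Theta(T^{2/3}(1+P)^{1/3})$. The comparators in the lower bound are nondegenerate local minimizers, as in the analysis of ONM.
- We show that no deterministic algorithm has a sublinear global guarantee. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm attains our rate (Theorem 3).

The lower bound is the main technical result. The LQG problem charges nothing explicitly for changing the gain, and its cost is smooth in the gain. We show that the transients of a sparse linear plant can nevertheless impose a cost proportional to the whole network on every useful change. The construction embeds an error-correcting code and a probabilistically checkable proof into the cost.

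## 2 Related Literature

**I) Structured LQR:** Gradient methods solve unconstrained LQR globally (Fazel et al., 2018), while several constrained design problems are NP-hard (Blondel and Tsitsiklis, 1997). Talebi and Mesbahi (2023) developed the Riemannian Newton method on which ONM is based. Ye et al. (2022) obtain $\tilde O(\sqrt T)$ regret for a class of decentralized problems with unknown dynamics and fixed, known costs.

**II) Online Optimization:** Path-length bounds originate with Zinkevich (2003). Standard ways to limit changes of decision are batching (Merhav et al., 2002), coupled perturbations (Kalai and Vempala, 2005) and coupled exponential weights (Geulen et al., 2010). We use all three, together with the work function of metrical task systems (Borodin et al., 1992).

For convex problems in dimension $d$ with $S$ switches, Agarwal et al. (2023) prove regret $\tilde O(\sqrt T+\sqrt d\,T/S)$. Balancing this against $S$ already gives the exponent $d^{1/4}$ for convex problems with a fixed comparator. Mhaisen and Iosifidis (2026) study dynamic regret with a charge per switch, also for convex problems. Adversaries that hold the loss fixed over runs, or use orthogonal directions, appear in Altschuler and Talwar (2021) and Chen et al. (2020). Our adversary uses both ideas. In all these works, the restriction on switching is part of the model.

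**III) Online Control:** Cohen et al. (2018) exploit the linearity of the steady-state cost in the covariance, and run gradient descent and Follow the Lazy Leader in that representation. We use the same representation. Zhao et al. (2022) prove dynamic regret bounds for disturbance-action controllers, which need not respect a constraint on the gain.

Nonconvex controller classes can be handled by treating controllers as experts (Minasyan et al., 2021; Nakamura et al., 2026). Applied to a net of feasible gains, the lazy experts method gives $\tilde O(n\sqrt{dT})$ against a fixed comparator. Theorem 1 improves this dependence on $d$ and allows moving comparators. We know of no earlier lower bound that identifies the dependence on dimension for structured gains.

## 3 Problem Formulation

Section 3.2 states the problem, Section 3.3 defines the comparator class, and Section 3.4 introduces the covariance representation.

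### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Frobenius and nuclear norms |
| $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius inner product |
| $Z_+$ | Positive part of a number or symmetric matrix |
| $\mathbb L(M,Z)$ | $\sum_{j\ge0}M^jZ(M^\top)^j$ |
| $\mathrm{Ham}$ | Hamming distance |
| $\mathrm{sign}$ | Entrywise sign, with $\mathrm{sign}(0)=1$ |

### 3.2 Linearly Constrained Online LQG Control

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent noises $w_t\sim\mathcal N(0,W)$. The matrices $A,B,W$ and the horizon $T$ are known. The constraint set $\mathcal K\subset\mathbb R^{m\times n}$ is an affine subspace of dimension at most $d$, where $d\ge1$.

The costs $(Q_t,R_t)$ are fixed in advance and revealed one round at a time. In round $t$, an algorithm chooses $K_t\in\mathcal K$ from the earlier costs and its own random bits, and applies $u_t=K_tx_t$. As in ONM, the gain does not depend on the state. Some such restriction is needed, since a gain chosen as a function of $x_t$ could bypass a sparsity pattern.

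The cumulative cost is $J_T=\mathbb E\sum_{t\le T}(x_t^\top Q_tx_t+u_t^\top R_tu_t)$. For a comparator sequence $\{K_t^*\}$ running on its own trajectory,
$$\mathrm{Regret}_T(\mathcal A):=J_T(\mathcal A)-J_T(\{K_t^*\}).$$
The path-length of the comparator is
$$P:=\sum_{t=2}^T\mathrm{dist}(K_t^*,K_{t-1}^*),\qquad \mathrm{dist}(K,K'):=\|K-K'\|_F/\sqrt n .$$

### 3.3 Strong Stability

Write $A_K=A+BK$.

**Definition 1.** For $\kappa\ge1$ and $0<\gamma<1$, the comparator class is
$$\mathcal C:=\{K\in\mathcal K:\ \|K\|\le\kappa,\ \ \|A_K^j\|\le\kappa(1-\gamma)^j\text{ for all }j\ge0\}.$$

This compact set contains every feasible gain that is $(\kappa,\gamma)$-strongly stable in the sense of Cohen et al. (2018). It may be disconnected. We do not require comparator sequences to be sequentially stable.

### 3.4 Covariance Representation

For a stabilizing $K$, let $X_K=\mathbb L(A_K,W)$ be the steady-state covariance. Set
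$$\Sigma(K):=\tfrac1{\sqrt n}\,\mathrm{diag}(X_K,\,KX_KK^\top),\qquad \theta_t:=\tfrac1{\sqrt n}\,\mathrm{diag}(Q_t,R_t).$$
Both lie in the Euclidean space $\mathcal H$ of symmetric matrices with these two diagonal blocks. The steady-state cost of round $t$ is
$$f_t(K):=\mathrm{Tr}\big((Q_t+K^\top R_tK)X_K\big)=n\langle\theta_t,\Sigma(K)\rangle .$$
For $\xi\in\mathcal H$, let $|\xi|_{\rm Lip}$ be the Lipschitz constant of $K\mapsto\langle\xi,\Sigma(K)\rangle$ on $(\mathcal C,\mathrm{dist})$. This is a seminorm on $\mathcal H$.

## 4 Algorithm: Lazy Covariance Learning

LCL changes its gain only between blocks of $\tau=\lceil\log(2\kappa)/\gamma\rceil$ rounds. There are $\bar T=\lceil T/\tau\rceil$ blocks. Let $\vartheta_k$ be the sum of $\theta_t$ over block $k$, and let $L_k(K)=\langle\vartheta_k,\Sigma(K)\rangle$. The algorithm runs one learner for each power of two $\beta\in[1,\sqrt{\bar T}]$. The constants $C_1,C_2$ below are specified in Appendix A.

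**Gradient learner ($\beta\le\sqrt d$).** Maintain a point $Z$ in the convex hull of $\Sigma(\mathcal C)$. At the start of each batch of $\beta$ blocks, draw $K\in\mathcal C$ with $\mathbb E\,\Sigma(K)=Z$ and hold it for the batch. Then replace $Z$ by the projection of $Z-\beta^{-2}\sum_{k\in\text{batch}}\vartheta_k$ onto the hull.

**Work function learner ($\beta>\sqrt d$).** Set $\Lambda=2C_1\beta\sqrt d$ and $V_0=0$. For $K\in\mathcal C$, define
$$V_k(K)=\min_{K'\in\mathcal C}\big\{V_{k-1}(K')+L_k(K')+\Lambda\,\mathrm{dist}(K',K)\big\}.$$
Let $\pi$ be the probability density on $\mathcal H$ given by
$$\pi(\xi)\propto \exp\big(-\|\xi\|_F^2/(2\beta^2)\big)\,\big(1-|\xi|_{\rm Lip}/\Lambda\big)_+ .$$
Draw $\xi_1\sim\pi$ and start from a minimizer of $\langle\xi_1,\Sigma(\cdot)\rangle$ over $\mathcal C$. After block $k$, draw $\xi_{k+1}\sim\pi$ from a maximal coupling with $\xi_k-\vartheta_k$. If the two coincide, keep the gain. Otherwise move to a minimizer of $V_k+\langle\xi_{k+1},\Sigma(\cdot)\rangle$.

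> **Algorithm 1: Lazy Covariance Learning**
>
> 1. **Require:** $A,B,W,\mathcal K,\kappa,\gamma,T$.
> 2. **Initialize:** give learner $\beta$ the weight $\beta$, and draw $\beta_1$ from the normalized weights.
> 3. **For** $k=1,\dots,\bar T$:
>    - Apply the gain $K_k^{\beta_k}$ of learner $\beta_k$ throughout block $k$.
>    - Update all learners. Charge learner $\beta$ the amount $c_k^\beta=L_k(K_k^\beta)+C_2\mathbf 1\{K_{k+1}^\beta\ne K_k^\beta\}$.
>    - Multiply the weight of each learner $\beta$ by $\exp(-c_k^\beta/\sqrt{\bar T})$.
>    - Draw $\beta_{k+1}$ from the new normalized weights, maximally coupled with $\beta_k$.

The learners solve global optimization problems over $\mathcal C$, so LCL is not a polynomial-time method. Theorem 3 shows that this is unavoidable in general.

## 5 Theoretical Results

**Assumption 1.** We have $m\le n$, $\|B\|\le\kappa$ and $\|W\|\le\kappa$, and $\mathcal C$ is nonempty.

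**Assumption 2.** For all $t$, $0\preceq Q_t\preceq I$ and $0\preceq R_t\preceq I$.

These spectral bounds describe a network in which each state contributes a bounded cost per round. They allow $n$ to grow while $\kappa$ and $\gamma$ stay fixed.

**Theorem 1.** *Under Assumptions 1 and 2, for every cost sequence and every comparator sequence in $\mathcal C$ with path-length $P$,*
$$\mathrm{Regret}_T(\mathrm{LCL})\le C\,n\,\mathcal R(d,T,P).$$
*Moreover, $\|\mathbb E\,x_tx_t^\top\|\le C$ for all $t$. The constant $C$ depends only on $\kappa$ and $\gamma$.*

**Theorem 2.** *There are absolute constants $c,C,k_0>0$ with the following property. Let $C\le d\le n$, $P\ge0$ and $T\ge C(1+P)$. There is an instance satisfying Assumption 1, with $\kappa=8$, $\gamma=1/2$ and $\dim\mathcal K\le d$, on which every algorithm has*
$$\mathrm{Regret}_T\ge c\,n\,\mathcal R\big(d/\log^{k_0}d,\;T,\;P\big)$$
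*for some cost sequence and some comparator sequence in $\mathcal C$ of path-length at most $P$. In addition:*

1. *The matrices $A,B,W,Q_t,R_t$ have at most $C$ nonzero entries in each row and column.*
2. *We have $W\succeq I/2$ and $cI\preceq Q_t,R_t\preceq I$, and every gain in $\mathcal K$ is stabilizing.*
3. *Each $K_t^*$ is a nondegenerate local minimizer of $f_t$ on $\mathcal K$.*
4. *For $d=n$, the set $\mathcal K$ is a sparsity pattern in which each input reads one state.*

The two terms of $\mathcal R$ cross at $d=(T/(1+P))^{2/3}$. Once $d/\log^{k_0}d$ exceeds this value, the two theorems match up to a constant.

**Theorem 3.** *The following hold on instances with properties 1, 2 and 4 above, against fixed comparators in $\mathcal C$.*

*(a) For all sufficiently large $n$ and $T$, there is an instance on which every deterministic algorithm has worst-case regret at least $cnT$.*

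*(b) Suppose an algorithm runs in time polynomial in $T$ and the input length, and guarantees regret at most $\mathrm{poly}(n)\,T^{1-\alpha}$ for a fixed $\alpha>0$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Remark 1 (comparison with ONM).** Where the hypotheses of Chang and Shahrampour hold, their bound has the better dependence on $T$. Theorem 2 with $P=0$ shows that their initialization hypothesis is essential, since its comparator is a nondegenerate local minimizer that never moves. If $W\succeq\sigma^2I$, their metric satisfies $\mathrm{Tr}(ZX_KZ^\top)\ge\sigma^2\|Z\|_F^2$. Theorem 1 therefore also holds with $P$ replaced by the Riemannian path-length divided by $\sigma\sqrt n$.

**Remark 2 (sparse costs).** Suppose all $\theta_t$ lie in a known subspace of dimension $d'$, and project $\Sigma$ onto it. Lemma 4 then holds with $d'$ in place of $d$, because $|\xi|_{\rm Lip}\le C\|\xi\|_F$. Hence so does Theorem 1. For costs supported on a known graph of bounded degree, the regret is $O(n\mathcal R(n,T,P))$ under *any* affine constraint.

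**Remark 3 (delayed state information).** Theorem 2 remains true if $K_t$ may also depend on $x_1,\dots,x_{t-2}$. The moment calculation in Lemma 7 needs only that $(K_{t-2},K_{t-1})$ be independent of $(w_{t-3},w_{t-2},w_{t-1})$.

The idea behind Theorem 2 is as follows. The low-cost gains of our plant are words of an error-correcting code, so moving between them costs a constant per state. The adversary tilts the cost along one of $N$ orthogonal directions for $\sqrt N$ rounds at a time. Every codeword has correlation $O(1/\sqrt N)$ with each direction, so for a small tilt, reacting does not pay. A codeword chosen in hindsight, however, profits from all $N$ directions together. The probabilistically checkable proof lets a sparse cost enforce these global properties.

## 6 Conclusion

We determined the minimax dynamic regret of linearly constrained online LQG for $d\le n$, up to constants for large networks and up to logarithms of $d$ otherwise. For dense costs and $d\gg n$, we do not know whether the factor $d^{1/4}$ is sharp. Our hard networks are built from expanders, so chains and lattices may admit smaller regret. Unknown dynamics are another direction for future work.

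# Appendix

Appendix A fixes the constants. Appendices B and C prove the theorems, using the lemmas in Appendix D.

## A Constant Terms

1. The symbols $c,C$ denote positive constants that may change between lines. In Appendix B and Lemmas 4–6 they depend only on $\kappa,\gamma$. In Appendix C and Lemmas 7–9 they are absolute.
2. $C_1$ and $C_2$ are the constants of Lemmas 4 and 5. The absolute constants $\Delta$ and $C_0$ come from Lemmas 8 and 9.
3. We set $\rho=1/(2\Delta^2+2)$ and $\lambda=\rho^2/16$. The small positive rationals $\mu$ and $\nu\le1/8$ are chosen in Appendix C, in that order.

## B Proof of Theorem 1

Let $K_t$ be the gain played in round $t$. We split the regret as
$$\underbrace{J_T(\mathrm{LCL})-\mathbb E\sum_tf_t(K_t)}_{\text{Term I}}+\underbrace{\mathbb E\sum_t\big(f_t(K_t)-f_t(K_t^*)\big)}_{\text{Term II}}+\underbrace{\sum_tf_t(K_t^*)-J_T(\{K_t^*\})}_{\text{Term III}} .$$

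**Term III:** By Lemma 5(b), this is at most $Cn(1+P)$. Since $P\le2\kappa T$, it is at most $Cn\mathcal R(d,T,P)$.

**Term I and Term II:** Let $U_k$ be the comparator at the start of block $k$. The sequence $\{U_k\}$ has path-length at most $P$. By Lemma 4, using it in place of $\{K_t^*\}$ changes Term II by at most $CnP$.

The played gain changes only when the selected learner changes its gain or the selection changes. Applying Lemma 5(a) conditionally on the gains gives the covariance bound, and also
$$\frac{\text{I}+\text{II}}n\le\mathbb E\sum_k\Big(c_k^{\beta_k}+C_2\mathbf 1\{\beta_{k+1}\ne\beta_k\}\Big)-\sum_kL_k(U_k)+CP. \tag{1}$$

Condition on the randomness of the learners. All charges lie in $[0,C]$, so consecutive normalized weight vectors are within total variation $C/\sqrt{\bar T}$. The selection therefore changes at most $C\sqrt{\bar T}$ times in expectation.

Learner $\beta$ has initial probability at least $\beta/(2\sqrt{\bar T})$. By the exponential weights inequality, the expectation in (1) exceeds $\mathbb E\sum_kc_k^\beta$ by at most
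$$\sqrt{\bar T}\log\big(2\sqrt{\bar T}/\beta\big)+C\sqrt{\bar T}\le C\bar T/\beta .$$
Lemma 6 now gives, for every scale $\beta$,
$$\text{I}+\text{II}\le Cn\Big(\bar T/\beta+\beta\min\{\beta,\sqrt d\}\,(1+P)\Big).$$
The two terms of $\mathcal R$ follow by taking $\beta$ within a factor two of
$$\Big(\frac{\bar T}{\sqrt d\,(1+P)}\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac{\bar T}{1+P}\Big)^{1/3},$$
respectively. Both values are at most $\sqrt{\bar T}$. If one is below $1$, the corresponding term of $\mathcal R$ is at least $cT$, and the bound $CnT$ from (1) suffices. ∎

## C Proofs of Theorems 2 and 3

### C.1 The plant

Call an integer system $Gz=g$ in unknowns $z\in\{\pm1\}^\ell$ *local* if its coefficients are at most $\Delta$ in absolute value, $G$ has no zero row, and each row and column of $G$ has at most $\Delta$ nonzero entries. The empty system is allowed.

Given a local system, create one cell for each unknown. A cell has six states and two inputs:
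$$\begin{aligned}
s_{t+1}&=w_t^s,& s'_{t+1}&=s_t+w_t^{s'},& s''_{t+1}&=s'_t+w_t^{s''},\\
p_{t+1}&=u_t^a+w_t^p,& p'_{t+1}&=p_t+w_t^{p'},& q_{t+1}&=u_t^b+w_t^q .
\end{aligned}$$
The sparsity pattern is $u^a=a\,s$ and $u^b=b\,p$ in each cell. A gain is thus a pair $a,b\in\mathbb R^\ell$. For $z\in\{\pm1\}^\ell$, let $K[z]$ be the gain with $a=b=z$.

All noise coordinates have variance $1$. Within a cell, $w^s$ and $w^p$ have covariance $\rho$. The coordinates $w^s$ of two cells have covariance $\rho$ if their unknowns share an equation. All other covariances vanish. Each row of $W-I$ has absolute sum at most $1/2$, so $I/2\preceq W\preceq3I/2$.

Indexing cells by $i$, define the quadratic forms
$$\begin{aligned}
\Phi_i&=s_i^2+s_i'^2+33s_i''^2+\lambda p_i^2+(\tfrac12-\lambda)p_i'^2+\tfrac12q_i^2-(4-2\lambda)q_is_i''-\tfrac{2\lambda}\rho q_ip_i,\\
\Omega_i&=p_i's_i''+\tfrac1\rho q_is_i'-\tfrac12q_ip_i',\\
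\Pi&=\sum_i(G^\top G)_{ii}\,p_i'^2+\tfrac1\rho\sum_{i\ne j}(G^\top G)_{ij}\,p_i'p_j'-2\sum_i(G^\top g)_i\,p_i's_i'' .
\end{aligned}$$
The adversary picks $y_t\in[-1,1]^\ell$ and uses the costs
$$R_t=\tfrac12I,\qquad x^\top Q_tx=\sum_i\Phi_i+\mu\Pi-\nu\sum_iy_{t,i}\Omega_i .$$

The inequalities
$$4|qs''|\le\tfrac18q^2+32s''^2,\qquad \tfrac{2\lambda}\rho|qp|\le\tfrac\lambda2p^2+\tfrac18q^2$$
give $\sum_i\Phi_i\ge\frac\lambda2\|x\|^2$. The matrices of all three forms have bounded entries and a bounded number of them per row. Hence $\frac\lambda4I\preceq Q_t\preceq CI$ for small $\mu$ and $\nu$. Dividing all costs by an absolute constant enforces Assumption 2. We omit this factor below.

### C.2 Proof of Theorem 2

We use two results from the literature.

**Fact A** (Spielman, 1996). There are maps $\mathrm{Enc}:\{\pm1\}^N\to\{\pm1\}^{O(N)}$, computed by Boolean circuits of size $O(N)$, under which distinct inputs have images at Hamming distance at least $cN$.

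**Fact B** (quasi-linear assignment testers; Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007). Let a circuit of size $S$ accept a nonempty set $\mathcal V\subset\{\pm1\}^{N'}$. There is a list of at most $S\,\mathrm{polylog}\,S$ constraints, each involving $O(1)$ of the $N'$ input bits and some auxiliary bits, with two properties:

- Every input in $\mathcal V$ extends to an assignment satisfying all constraints.
- Every assignment with input $v$ violates at least a fraction $c\,\mathrm{Ham}(v,\mathcal V)/N'$ of the constraints.

**Step 1: the local system.** Let $N$ be a large power of $4$. Let $H$ be the $N\times N$ Sylvester–Hadamard matrix, with rows $h_1,\dots,h_N$. Put
$$\mathcal F=\{v\in\{\pm1\}^N:\|Hv\|_\infty\le C_0\sqrt N\},\qquad \mathcal V=\{(v,\mathrm{Enc}(v)):v\in\mathcal F\}.$$
The set $\mathcal F$ is nonempty by Lemma 9. By Fact A and the fast Hadamard transform, $\mathcal V$ is accepted by a circuit of size $O(N\log^2N)$ with $N'=\Theta(N)$ inputs.

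Apply Fact B, repeating the whole list if necessary so that it has $N_c\ge N'$ constraints. Then apply Lemma 8 with the input bits marked. This yields a local system containing $r=\lfloor N_c/N'\rfloor$ marked copies of each input bit. For an absolute constant $k_0$, its size satisfies
$$\ell=\Theta(rN),\qquad \ell\le N\log^{k_0}N .$$

Each $v\in\mathcal F$ gives a solution $z(v)$ whose marked part is $(v,\mathrm{Enc}(v))$ repeated $r$ times. For any $z\in\{\pm1\}^\ell$, let $v(z)\in\mathcal F$ minimize the Hamming distance between the marked parts of $z$ and $z(v)$. Call the minimum $D(z)$.

By Lemma 8, the assignment decoded from $z$ violates at most $C\|Gz-g\|^2$ constraints. By Fact B, its input is within distance $C\|Gz-g\|^2/r$ of $\mathcal V$. Adding the marked copies that disagree with the decoding, we obtain
$$D(z)\le C\|Gz-g\|^2. \tag{2}$$
Fact A and the triangle inequality give
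$$v(z)\ne v(z')\ \Longrightarrow\ D(z)+D(z')+\mathrm{Ham}(z,z')\ge c\,rN. \tag{3}$$
Build the plant of Section C.1 from this system.

**Step 2: the costs.** A *run* in direction $j$ consists of $\sqrt N$ consecutive rounds and has a fresh uniform sign $\varepsilon$. During the run, $y_t$ equals $\varepsilon H_{ji}$ on each marked copy of the bit $v_i$, and is zero elsewhere. A *phase* consists of $M$ runs in each of the $N$ directions, so it lasts $N^{3/2}M$ rounds.

Starting at round $4$, play $I_0$ phases. Set $y_t=0$ in all other rounds. The integers $N,M,I_0$ are chosen in Step 5.

**Step 3: the algorithm gains nothing.** Let $e_t$ and $z_t$ be as in Lemma 7, and write $v_t=v(z_t)$. Consider a run in direction $j$ that begins at round $t_0$. In each of its rounds,
$$\langle y_t,z_t\rangle\le\varepsilon r\langle h_j,v_t\rangle+2D(z_t).$$

Compare $\sum_{\rm run}\varepsilon r\langle h_j,v_t\rangle$ with $\varepsilon r\sqrt N\langle h_j,v_{t_0}\rangle$. They are equal if $v_t$ is constant on the run. Otherwise they differ by at most $2C_0rN$, by the definition of $\mathcal F$, and (3) applies to two consecutive rounds of the run. In both cases, (2) gives
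$$\sum_{\rm run}\langle y_t,z_t\rangle\le\varepsilon r\sqrt N\langle h_j,v_{t_0}\rangle+C_3\sum_{\rm run}\Big(\|Gz_t-g\|^2+\mathrm{Ham}(z_t,z_{t+1})\Big)$$
for an absolute constant $C_3$.

Fix $\nu\le c_1/C_3$, where $c_1$ is the constant of Lemma 7(b). That lemma yields
$$\sum_{\rm run}e_t\ge-\nu\varepsilon r\sqrt N\langle h_j,v_{t_0}\rangle .$$
The vector $z_{t_0}$ is determined before $\varepsilon$ is revealed, so the right side has mean zero. Outside the runs $e_t\ge0$. By Lemma 7(a), the cost of any algorithm, averaged over the signs, is at least $(T-3)c_0$.

**Step 4: the comparator gains.** In a given phase, let $S_j$ be the sum of the $M$ signs used in direction $j$. The comparator plays $K[z(v)]$ throughout the phase, where $v\in\mathcal F$ maximizes $\langle S,Hv\rangle$. It extends its first and last gains to the rounds outside the phases. Then
$$\sum_{\rm phase}\langle y_t,z(v)\rangle=r\sqrt N\max_{v\in\mathcal F}\langle S,Hv\rangle .$$

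Write $S_j=\varepsilon_j|S_j|$, with uniform signs independent of the magnitudes. Khintchine's inequality gives $\mathbb E|S_j|\ge c\sqrt M$. By Jensen's inequality in the magnitudes and Lemma 9, the last display has mean at least $crN^2\sqrt M\ge c\ell N\sqrt M$.

By Lemma 7(c), the comparator has $e_t=-\nu\langle y_t,z(v)\rangle$ except in the first two rounds of a phase, where $|e_t|\le C\ell$. Combining Lemma 7(a) with Step 3, the mean regret is at least
$$I_0\ell\,(cN\sqrt M-C)\ge c'I_0\ell N\sqrt M \tag{4}$$
once $N$ exceeds an absolute constant.

**Step 5: parameters.** Set $I_0=1+\lfloor P/2\rfloor$ and $T_0=\lfloor(T-3)/I_0\rfloor$. Let $N$ be the largest power of $4$ with
$$N^{3/2}\le T_0\qquad\text{and}\qquad6N\log^{k_0}N\le d .$$
Then $N\ge c\min\{T_0^{2/3},\,d/\log^{k_0}d\}$. The hypotheses on $d$ and $T$ make $N$ large enough for (4). Set $M=\lfloor T_0/N^{3/2}\rfloor$.

Take $\lfloor n/(6\ell)\rfloor$ disjoint copies of the plant, all with the same costs. Fill the remaining coordinates with independent, uncontrolled white noise. If $d=n$, let $\mathcal K$ be the resulting sparsity pattern. If $d<n$, also require all copies to use the same gains, so that $\dim\mathcal K=2\ell\le d$.

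The comparator is feasible in both cases. It changes at most $I_0-1$ times, each time by distance at most $2$, so its path-length is at most $P$. Bound (4) applies to each copy, and the total mean regret is at least
$$c\,nI_0N^{1/4}\sqrt{T_0}\ \ge\ c\,n\,\mathcal R\big(d/\log^{k_0}d,T,P\big).$$
Some realization of the signs attains this mean. Properties 1–4 follow from the construction and Lemma 7(c). ∎

### C.3 Proof of Theorem 3

(a) Use the empty system with $\ell=\lfloor n/6\rfloor$, padded as above. The vector $z_t$ is a deterministic function of the earlier costs, so the sequence $y_t=-z_t$, $t\ge4$, can be fixed in advance. Lemma 7(b) gives $e_t\ge\nu\ell$. For any sign vector $z$, one of the fixed gains $K[z]$ and $K[-z]$ has $\sum_te_t\le0$. The regret is therefore at least $\nu\ell(T-3)-C\ell$.

(b) Use Lemma 8 to turn a 3-SAT formula into a local system that is solvable exactly when the formula is satisfiable. Run the algorithm on the corresponding plant with $y_t=0$. Accept if some $z_t$ solves the system. An unsatisfiable formula is never accepted.

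For a satisfiable formula, some fixed comparator has $e_t=0$. For a suitable $T$ polynomial in $n$, the algorithm therefore satisfies
$$\mathbb E\sum_te_t\le\mathrm{poly}(n)T^{1-\alpha}+C\ell\le c_1(T-3)/2 .$$
Every $e_t$ is nonnegative, and rejection forces $\sum_te_t\ge c_1(T-3)$. By Markov's inequality, we accept with probability at least $1/2$. ∎

## D Supplementary Lemmas

**Lemma 4.** *For $K,K'\in\mathcal C$,*
$$\|\Sigma(K)\|_F\le C,\qquad\|\Sigma(K)-\Sigma(K')\|_F\le C\,\mathrm{dist}(K,K').$$
*A standard Gaussian vector $\zeta\in\mathcal H$ satisfies $\mathbb E|\zeta|_{\rm Lip}\le C_1\sqrt d$, where $C_1\ge1$ depends only on $\kappa,\gamma$.*

*Proof.* The operator $\mathbb L_K=\mathbb L(A_K,\cdot)$ has norm at most $\kappa^2/\gamma$ for both the spectral and the Frobenius norm. Thus $\|X_K\|\le C$, which gives the first bound. The identity
$$\mathbb L_K-\mathbb L_{K'}=\mathbb L_K\circ\big(X\mapsto A_KXA_K^\top-A_{K'}XA_{K'}^\top\big)\circ\mathbb L_{K'}$$
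shows that $\mathbb L_K-\mathbb L_{K'}$ has norm at most $C\|K-K'\|$ in both senses. In particular, $\|X_K-X_{K'}\|\le C\|K-K'\|$.

With $Z=K-K'$, we have
$$\begin{aligned}
X_K-X_{K'}&=\mathbb L_K\big(BZX_{K'}A_K^\top+A_{K'}X_{K'}Z^\top B^\top\big),\\
KX_KK^\top-K'X_{K'}K'^\top&=ZX_KK^\top+K'(X_K-X_{K'})K^\top+K'X_{K'}Z^\top .
\end{aligned}$$
Substitute the first line into the second, and symmetrize. The right sides then define a linear map $\mathcal D_{K,K'}$ of $Z$, with values in $\mathcal H$, such that
$$\sqrt n\,\big(\Sigma(K)-\Sigma(K')\big)=\mathcal D_{K,K'}[K-K'].$$
As an operator between Frobenius norms, $\mathcal D_{K,K'}$ is bounded by $C$. This proves the second bound. It is also $C$-Lipschitz in $(K,K')$ with respect to the *spectral* norm.

Let $\mathcal T$ be the set of all $\mathcal D_{K,K'}[Z]$, where $K,K'\in\mathcal C$ and $Z$ is parallel to $\mathcal K$ with $\|Z\|_F\le1$. Then $|\zeta|_{\rm Lip}\le\sup_{\xi\in\mathcal T}\langle\zeta,\xi\rangle$. Each of the three parameters lies in a ball of radius at most $2\kappa$ in a normed space of dimension at most $d$. So $\mathcal T$ is bounded and, for $\epsilon\le1$, has an $\epsilon$-net of size $(C/\epsilon)^{3d}$. Dudley's entropy integral gives $\mathbb E\sup_{\mathcal T}\langle\zeta,\xi\rangle\le C\sqrt d$. ∎

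**Lemma 5.** *Let $\{K_t\}\subset\mathcal C$ be deterministic, and let $X_t$ be the resulting state covariance.*

*(a) If the gain changes $S$ times, always between blocks, then $\|X_t\|\le C$ and $J_T\le\sum_tf_t(K_t)+C_2nS$.*

*(b) If the sequence has path-length $P$, then $J_T\ge\sum_tf_t(K_t)-Cn(1+P)$.*

*Proof.* (a) If $K$ is held from round $t_0$ onward, then
$$X_{t_0+j}\preceq X_K+A_K^jX_{t_0}(A_K^\top)^j. \tag{5}$$
Since $\|A_K^\tau\|\le1/2$, induction over blocks gives $\|X_t\|\le C$. Summing the cost of the last term of (5) over a stretch of constant gain gives at most $Cn$. The first stretch contributes nothing, because $X_1=0$.

(b) The switched system may be unstable, so we bound only the amount by which $X_t$ falls below the steady state. Let $Y_t=\mathbb L(A_{K_t}^\top,I)$. Then
$$I\preceq Y_t\preceq CI,\qquad A_{K_t}^\top Y_tA_{K_t}=Y_t-I\preceq(1-c)Y_t .$$
Put $\Gamma_t=X_{K_{t+1}}-X_{K_t}$. The computation in Lemma 4 applies equally to $Y_t$. Together with $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, it gives
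$$\|\Gamma_t\|_*+\|Y_{t+1}-Y_t\|_*\le Cn\,\mathrm{dist}(K_t,K_{t+1}).$$

Let $D_t=X_{K_t}-X_t$, and define
$$\omega_t=\min\{\mathrm{Tr}(Y_tE):\ E\succeq0,\ E\succeq D_t\}.$$
The minimum is attained at $E_t=Y_t^{-1/2}(Y_t^{1/2}D_tY_t^{1/2})_+Y_t^{-1/2}$. Since $D_t\preceq X_{K_t}\preceq CI$, we have $\|E_t\|\le C$, however large $X_t$ is.

We have $D_{t+1}=A_{K_t}D_tA_{K_t}^\top+\Gamma_t$. Hence $A_{K_t}E_tA_{K_t}^\top+(\Gamma_t)_+$ is feasible at time $t+1$, and
$$\begin{aligned}\omega_{t+1}&\le\mathrm{Tr}(Y_tA_{K_t}E_tA_{K_t}^\top)+C\|Y_{t+1}-Y_t\|_*+C\|\Gamma_t\|_*\\&\le(1-c)\,\omega_t+Cn\,\mathrm{dist}(K_t,K_{t+1}).\end{aligned}$$
Since $\omega_1\le Cn$, it follows that $\sum_t\omega_t\le Cn(1+P)$. Finally, $f_t(K_t)$ exceeds the expected stage cost by
$$\mathrm{Tr}\big((Q_t+K_t^\top R_tK_t)D_t\big)\le(1+\kappa^2)\,\mathrm{Tr}\,E_t\le(1+\kappa^2)\,\omega_t .\qquad∎$$

**Lemma 6.** *Learner $\beta$ changes its gain at most $C\bar T/\beta$ times in expectation. For every $\{U_k\}\subset\mathcal C$ of path-length at most $P$,*
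$$\mathbb E\sum_k\big(L_k(K_k^\beta)-L_k(U_k)\big)\le C\Big(\bar T/\beta+\beta\min\{\beta,\sqrt d\}(1+P)\Big).$$

*Proof.* Throughout, $\|\vartheta_k\|_F\le C$.

*Case $\beta\le\sqrt d$.* The gain changes at most once per batch. Freezing the comparator at the start of each batch changes its loss by at most $C\beta P$. For batch $i$, let $Z_i$ be the iterate, $Z_i^*$ the image under $\Sigma$ of the frozen comparator, and $\Theta_i$ the sum of the $\vartheta_k$. Nonexpansiveness of the projection gives
$$\langle\Theta_i,Z_i-Z_i^*\rangle\le\frac{\beta^2}2\Big(\|Z_i-Z_i^*\|_F^2-\|Z_{i+1}-Z_i^*\|_F^2\Big)+\frac{\|\Theta_i\|_F^2}{2\beta^2}.$$
The last term is at most $C$. By Lemma 4, the first terms sum to at most $C\beta^2(1+P)$. This proves the claim.

*Case $\beta>\sqrt d$.* By Lemma 4, the factor $(1-|\xi|_{\rm Lip}/\Lambda)_+$ has mean at least $1/2$ under $\mathcal N(0,\beta^2I)$. A shift by $\vartheta_k$ changes this factor by at most $|\vartheta_k|_{\rm Lip}/\Lambda$. It changes the Gaussian density by at most $\|\vartheta_k\|_F/\beta$ in $L^1$. Therefore
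$$\int|\pi(\xi)-\pi(\xi-\vartheta_k)|\,d\xi\le C/\beta, \tag{6}$$
which bounds the expected number of changes.

Define the concave function $\Psi_k(\xi)=\min_{K\in\mathcal C}\{V_k(K)+\langle\xi,\Sigma(K)\rangle\}$. If $|\xi|_{\rm Lip}\le\Lambda$, then $K\mapsto\Lambda\,\mathrm{dist}(K',K)+\langle\xi,\Sigma(K)\rangle$ is minimized at $K=K'$. Hence, on the support of $\pi$,
$$\Psi_k(\xi)=\Psi_{k-1}(\xi+\vartheta_k). \tag{7}$$
Since $V_k\le V_{k-1}+L_k$, a gain attaining the right side of (7) also attains the left. By induction, $K_k^\beta$ attains $\Psi_{k-1}(\xi_k)$ for every $k$, including the blocks in which the gain was kept.

A finite concave function is differentiable almost everywhere, so $\Sigma(K_k^\beta)=\nabla\Psi_{k-1}(\xi_k)$ almost surely. These gradients have norm at most $C$. Let $\xi\sim\pi$. Using (6), then concavity and (7), we get
$$\mathbb E\,L_k(K_k^\beta)\le\mathbb E\langle\vartheta_k,\nabla\Psi_{k-1}(\xi+\vartheta_k)\rangle+\frac C\beta\le\mathbb E\big[\Psi_k(\xi)-\Psi_{k-1}(\xi)\big]+\frac C\beta .$$
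The differences telescope. Since $\mathcal C$ has diameter at most $2\kappa$,
$$\Psi_{\bar T}(\xi)-\Psi_0(\xi)\le V_{\bar T}(U_{\bar T})+2\kappa\Lambda\le\sum_kL_k(U_k)+\Lambda(P+2\kappa).$$
Substituting $\Lambda=2C_1\beta\sqrt d$ completes the proof. ∎

**Lemma 7.** *Consider the plant of Section C.1 with gains $(a_t,b_t)$, and put $z_t=\mathrm{sign}(a_{t-2})$. There are a number $c_0$ depending only on the plant, an absolute constant $c_1>0$ independent of $\nu$, and functions $e_t$ of $(a_{t-2},a_{t-1},b_{t-1},y_t)$, $t\ge4$, with the following properties.*

*(a) Every algorithm has $J_T\ge(T-3)c_0+\mathbb E\sum_{t=4}^Te_t$. If $a_t,b_t\in\{\pm1\}^\ell$ for all $t$, then the two sides differ by at most $C\ell$, and $|e_t|\le C\ell$.*

*(b) For all gains,*
$$e_t\ge c_1\big(\|Gz_t-g\|^2+\mathrm{Ham}(z_t,z_{t+1})\big)-\nu\langle y_t,z_t\rangle .$$

*(c) Every feasible gain is stabilizing. If $z$ solves the system, then $K[z]$ lies in $\mathcal C$ for $(\kappa,\gamma)=(8,1/2)$ and is a nondegenerate local minimizer of every $f_t$. Moreover, $e_t=-\nu\langle y_t,z\rangle$ whenever $K_{t-2}=K_{t-1}=K[z]$.*

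*Proof.* (a) Fix $t\ge4$ and condition on the gains. In one cell, abbreviate $a=a_{t-2}$, $\hat a=a_{t-1}$ and $b=b_{t-1}$. Substituting $p_{t-1}=a\,w^s_{t-3}+w^p_{t-2}$ into the dynamics gives the following moments at time $t$:
$$\begin{aligned}
&\mathbb Ep^2=\hat a^2+1,&&\mathbb Ep'^2=a^2+2,&&\mathbb Eq^2=b^2(a^2+1)+1,&&\mathbb E\,qs''=ab,\\
&\mathbb E\,qp=\rho\hat ab,&&\mathbb E\,p's''=a,&&\mathbb E\,qp'=b(a^2+1),&&\mathbb E\,qs'=\rho b .
\end{aligned}$$
The variances of $s,s',s''$ are $1,2,3$. Distinct cells sharing an equation have $\mathbb E\,p_i'p_j'=\rho a_ia_j$. The inputs satisfy $\mathbb E(u^a_{t-2})^2=a^2$ and $\mathbb E(u^b_{t-1})^2=b^2(a^2+1)$.

Consequently,
$$\mathbb E\Big[x_t^\top Q_tx_t+\tfrac12\|u^a_{t-2}\|^2+\tfrac12\|u^b_{t-1}\|^2\Big]=c_0+e_t, \tag{8}$$
where, with $a$ now denoting the vector over all cells,
$$\begin{aligned}
e_t&=\sum_iF_i+\mu\|Ga-g\|^2-\nu\sum_iy_{t,i}\varphi_i,\\
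F_i&=(1-\lambda)(a_i-b_i)^2+\lambda(\hat a_i-b_i)^2+(a_ib_i-1)^2,\\
\varphi_i&=a_i+\tfrac12b_i(1-a_i^2).
\end{aligned}$$
Summing (8) over $4\le t\le T$ counts each term of $J_T$ at most once. The omitted terms are nonnegative and come from a bounded number of rounds. For gains with entries $\pm1$, they total $O(\ell)$, and the formula for $e_t$ gives $|e_t|\le C\ell$.

(b) Fix a cell and let $z=\mathrm{sign}(a)$. We claim that
$$(a-z)^2\le4F,\qquad|\varphi-z|\le4F,\qquad F\ge\lambda/6\ \text{ if }\hat az\le0. \tag{9}$$
Negating $(a,b,\hat a)$ preserves $F$ and negates $\varphi$, so we may assume $a\ge0$ and $z=1$. Put $\eta=a-1$, $\delta=b-a$ and $\chi=ab-1$. Then
$$(|\chi|+|\delta|)^2\le2(\chi^2+\delta^2)\le4F .$$
Direct expansion gives
$$\eta(a+1)=\chi-a\delta,\qquad2(\varphi-1)=-\eta(\chi+\delta+\eta).$$
The first identity implies $|\eta|\le|\chi|+|\delta|$, and the first two claims follow. If $\hat a\le0$, then
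$$1\le|\hat a-1|\le|\hat a-b|+2|\delta|+|\chi|\le\sqrt{6F/\lambda},$$
which is the third claim.

Since $\nu\le1/8$, the second claim of (9) gives
$$e_t\ge\tfrac12\sum_iF_i+\mu\|Ga-g\|^2-\nu\langle y_t,z_t\rangle. \tag{10}$$
The other two claims give
$$\mathrm{Ham}(z_t,z_{t+1})\le\frac6\lambda\sum_iF_i,\qquad\|Gz_t-g\|^2\le2\|Ga-g\|^2+8\|G\|^2\sum_iF_i .$$
Since $\|G\|\le\Delta^2$, part (b) follows.

(c) The closed loop passes signals through the three layers $\{s\}$, $\{s',p\}$ and $\{s'',p',q\}$, so $A_K^3=0$. For $K=K[z]$, we have $\|K\|=1$ and $\|A_K\|\le\sqrt2$. Hence $\|A_K^j\|\le8\cdot2^{-j}$ for all $j$.

At $a=b=\hat a=z$, we have $F_i=0$ and $\varphi_i=z_i$, which gives the stated value of $e_t$. For a constant gain $K$, the quantity (8) equals $f_t(K)$. For $K$ near $K[z]$, (9) and (10) therefore give
$$f_t(K)-f_t(K[z])\ge\tfrac12\sum_iF_i\ge c\|K-K[z]\|_F^2 .$$
So $K[z]$ is a local minimizer with positive definite Hessian. ∎

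**Lemma 8.** *Consider $N_c$ Boolean constraints, each on $O(1)$ bits, with $1\le N'\le N_c$ of the bits marked. Let $r=\lfloor N_c/N'\rfloor$. For an absolute constant $\Delta$, one can build in polynomial time a local system with $\ell=\Theta(N_c)$ unknowns, including $r$ marked copies of each marked bit, such that:*

*(a) Every satisfying assignment gives a solution whose marked copies agree with it.*

*(b) Every $z\in\{\pm1\}^\ell$ decodes to an assignment that violates at most $C\|Gz-g\|^2$ constraints and disagrees with at most $C\|Gz-g\|^2$ marked copies.*

*Proof.* We use the expander replacement of Papadimitriou and Yannakakis (1991). Work first with $0/1$ variables. Compute each constraint by a constant-size circuit of AND and NOT gates, with fresh bits for the gates. Encode $o=i_1\wedge i_2$ by $i_1+i_2=2o+o'$ with a fresh bit $o'$. Encode $o=\neg i$ by $i+o=1$, and require the output to equal $1$. These equations can be satisfied exactly when the constraint holds.

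Replace each bit by a cloud containing one copy for each of its occurrences in an equation. Add $r$ marked copies to the cloud of each marked bit. On each cloud, impose equalities along the edges of a bounded-degree expander in which every set of at most half the vertices has at least as many outgoing edges as vertices. Substituting $(1+z_i)/2$ for each variable and clearing denominators gives a local system satisfying (a).

For (b), decode each cloud by majority. By expansion, the number of minority copies is at most the number of violated equalities. If the decoded assignment violates a constraint, then one of that constraint's equations either fails for $z$ or contains a minority copy. Each copy occurs in at most one such equation, and each failed equation contributes at least $1$ to $\|Gz-g\|^2$. ∎

**Lemma 9.** *There is an absolute integer $C_0$ such that, for all large powers $N$ of $4$, the set $\mathcal F$ is nonempty and a uniform $\varepsilon\in\{\pm1\}^N$ satisfies*
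$$\mathbb E\max_{v\in\mathcal F}\langle\varepsilon,Hv\rangle\ge cN^{3/2}.$$

*Proof.* The matrix $U=H/\sqrt N$ is orthogonal. Let
$$\mathcal B=\{v\in\mathbb R^N:\|v\|_\infty\le1,\ \|Uv\|_\infty\le1\}.$$
The isometry $v\mapsto(v,Uv)/\sqrt2$ maps $\sqrt2\,\mathcal B$ onto a central $N$-dimensional section of $[-1,1]^{2N}$. Every such section has volume at least $2^N$ (Vaaler, 1979). Hence $\mathrm{vol}(U\mathcal B)\ge1$.

By Urysohn's inequality, a convex body has at least the Gaussian width of the ball of the same volume. So a standard Gaussian $\zeta$ satisfies $\mathbb E\max_{v\in\mathcal B}\langle\zeta,Uv\rangle\ge cN$. Split the coordinates of $\zeta$ at a level $R$. The contraction principle and the bound $\|Uv\|_\infty\le1$ give
$$cN\le R\;\mathbb E\max_{v\in\mathcal B}\langle\varepsilon,Uv\rangle+N\,\mathbb E\big[|\zeta_1|\mathbf 1\{|\zeta_1|>R\}\big].$$
Taking $R$ to be a large constant yields $\mathbb E\max_{v\in\mathcal B}\langle\varepsilon,Hv\rangle\ge cN^{3/2}$.

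It remains to round to signs. We use the following theorem (Spencer, 1985; Lovász et al., 1986). For every $Z\in[-1,1]^{(N+1)\times N}$ and $v\in[-1,1]^N$, there is $v'\in\{\pm1\}^N$ with $\|Z(v'-v)\|_\infty\le C\sqrt N$.

Apply it to the maximizer $v\in\mathcal B$, with $Z$ equal to $H$ extended by the row $\varepsilon^\top H/\|H^\top\varepsilon\|_\infty$. Then $v'\in\mathcal F$ for $C_0\ge1+C$, and
$$\langle\varepsilon,Hv'\rangle\ge\langle\varepsilon,Hv\rangle-C\sqrt N\,\|H^\top\varepsilon\|_\infty .$$
Since $\mathbb E\|H^\top\varepsilon\|_\infty\le\sqrt{2N\log(2N)}$, the last term has mean $o(N^{3/2})$. ∎
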